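\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalsize}
\subsectionfont{\normalsize}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\prob}{\overline{\Pi}}
\newcommand{\marg}{\widetilde{\Pi}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\orc}{\mathrm{or}}
\newcommand{\eps}{\varepsilon}

\title{\bf Repeated Subsampling for Two-Layer Hierarchical Models Without the Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution-free prediction for a new group, given $k$ groups from a two-layer hierarchical model. The repeated subsampling method of Dunn, Wasserman and Ramdas refits a regression on subsamples with one observation per group and averages the conformal $p$-values. It avoids sample splitting and allows arbitrary group sizes, but its coverage guarantee is only $1-2\alpha$. We show that this bound is sharp, even for least squares. We then remove the factor of two by ranking the averaged $p$-value among the averaged $p$-values of the training observations. The new sets have finite sample coverage at least $1-\alpha$ for every distribution, every symmetric algorithm and all group sizes. For least squares under regularity conditions, they agree with the original sets up to a change of $k^{-3/4+o(1)}$ in $\alpha$. For arbitrary algorithms, a second version disagrees with an oracle that sees the whole new group with probability $O(k^{-1/3})$, provided the averaged $p$-values are spread out. No method can improve this rate.
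\end{abstract}

\noindent{\it Keywords:} algorithmic stability, conformal prediction, merging $p$-values, random effects.

\section{INTRODUCTION}

Let $P_1,\ldots,P_{k+1}$ be independent random distributions with common law $\Pi$. Given these distributions, we observe independent groups $\mathcal D_1,\ldots,\mathcal D_k$, where $\mathcal D_j$ consists of $n_j$ iid pairs from $P_j$. The sizes $n_j\geq1$ are fixed and need not be equal. A new subject supplies a pair $Z=(X,Y)\sim P_{k+1}$, whose marginal law is $\marg=\int P\,d\Pi(P)$. For $\alpha\in(0,1)$, we seek a set $C$ with
\begin{equation}\label{eq:goal}
\prob(Y\in C(X;\alpha))\geq 1-\alpha\qquad\text{for every }\Pi,
\end{equation}
where $\prob$ accounts for the data and for any randomness in the method.

\citet{dunn} observed that full conformal prediction satisfies (\ref{eq:goal}) when it is applied to one random observation from each group. The answer then depends on which observations were drawn. To make it reproducible, they proposed averaging the conformal $p$-values over many subsamples. Their Theorem~10 gives this method coverage $1-2\alpha$, although its coverage in their simulations is close to $1-\alpha$. A user who needs (\ref{eq:goal}) must therefore run it at level $\alpha/2$.

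We raise the guarantee to $1-\alpha$ under the same assumptions, by changing how the subsamples are combined. Each fit assigns a conformal $p$-value to every member of its subsample, so the training observations have averaged $p$-values too. We use these to calibrate the averaged $p$-value of the new observation. The difficulty is that each training group is averaged over all of its members, whereas the new group is always represented by the same point. The averages are therefore not exchangeable. Our results are as follows.
\begin{enumerate}
\item Some change to the original method is necessary. Its coverage can approach $1-2\alpha$ for least squares with one parameter (Theorem~\ref{thm:sharp}).
\item Two recalibrated methods satisfy (\ref{eq:goal}) with no condition on the stability of the algorithm or on the group sizes (Theorems~\ref{thm:one} and~\ref{thm:two}). The first is valid for every $k$ and any number of subsamples.
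\item For every algorithm, the second method is asymptotically exact unless the averaged $p$-values are nearly tied. It approximates a full conformal oracle at the optimal rate $k^{-1/3}$ (Theorems~\ref{thm:oracle} and~\ref{thm:lower}).
\item In regular least squares problems, both methods nearly reproduce the original set at level $\alpha$, rather than at level $\alpha/2$ (Theorem~\ref{thm:ls}).
\end{enumerate}

\subsection{Related Work}

The closest result is due to \citet{lee}. Their Proposition~2 proves $1-\alpha$ coverage for a split version of repeated subsampling, in which the score is fitted once on separate groups and the group sizes are exchangeable. Theorem~\ref{thm:sharp} shows that this conclusion fails when the model is refitted. They also develop a hierarchical jackknife+, with coverage $1-2\alpha$, and a hierarchical full conformal method. We use their weighting of groups, and our oracle follows their symmetric treatment of whole groups. \citet{duchi} avoid splitting through a jackknife-minmax method, for exchangeable group sizes and a different notion of coverage. \citet{dobriban} and \citet{mallick} treat settings in which part of the new group has been observed.

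Twice an average of $p$-values is a $p$-value, and the constant is optimal under arbitrary dependence \citep{rusch,vovkwang}. \citet{gwr} improve this rule for exchangeable $p$-values by applying it to running averages. A threshold drawn uniformly from $(0,2\alpha)$ gives level $\alpha$ \citep{wang}, an idea applied to the jackknife+ by \citet{gasparin}. The randomness of that threshold does not diminish with the sample size. \citet{guo} calibrate averaged statistics from the data, with asymptotic guarantees.

We borrow several devices. The maximum in Method~1 adapts the jackknife-minmax of \citet{barber}. Giving the new group the size of a random training group is the donor idea of \citet{mallick}, and a binomial number of subsamples appears in \citet{kim}. Lemma~\ref{lem:bessel} is Bessel's inequality, used in the spirit of the assumption-free stability of bagging \citep{soloff}. The stability check in Method~2 resembles propose-test-release \citep{dwork}. To our knowledge, the resulting methods and their guarantees are new.

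\subsection{Paper Outline}

Section~\ref{sec:back} describes repeated subsampling. Section~\ref{sec:methods} presents the methods and their coverage, and Section~\ref{sec:eff} studies their efficiency. Section~\ref{sec:conc} discusses limitations. All proofs are in Appendix~\ref{app}.

\section{BACKGROUND ON REPEATED SUBSAMPLING}\label{sec:back}

Write $K=k+1$. An algorithm is a measurable rule that takes $K$ pairs, ignores their order, and returns a function $\widehat\mu$. With residuals $R_i=|Y_i-\widehat\mu(X_i)|$, the conformal $p$-value of the $i$th pair is $K^{-1}\sum_{l=1}^K\ind\{R_l\geq R_i\}$ \citep{vovk}. At most a fraction $t$ of these $K$ values are $\leq t$. Our guarantees for general algorithms hold equally for any other permutation-invariant nonconformity score.

Fix a candidate $z=(x,y)$. Choose one observation uniformly from each group, add $z$, fit the model, and record the $p$-value of $z$. Let $\bar\pi(z)$ be the mean over $B$ independent repetitions. We write $B=\infty$ for the mean over all possible choices. The set of \citet{dunn} is
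$$C^{\rep}(x;\alpha)=\{y:\bar\pi(x,y)\geq\alpha\},$$
and it satisfies $\prob(Y\in C^{\rep}(X;\alpha))\geq1-2\alpha$.

\section{RECALIBRATED PREDICTION FOR A NEW DISTRIBUTION}\label{sec:methods}

\subsection{Method 0: A Fixed Threshold}

We first ask whether a better analysis of $C^{\rep}$ could remove the factor of two. It cannot, even for the regression $\widehat\mu(x)=\widehat\theta x$ used in the simulations of \citet{dunn}.

\begin{thm}\label{thm:sharp}
Let $0<q<2\alpha\leq1$, and fit $\widehat\mu(x)=\widehat\theta x$ by least squares. There is a $\Pi$ for which
$$\limsup\ \prob(Y\in C^{\rep}(X;\alpha))\leq1-q$$
as $k$, $B$ and $\min_jn_j$ tend to infinity.
\end{thm}

Thus no fixed threshold above $\alpha/2$ gives (\ref{eq:goal}) in general, and we turn to thresholds that depend on the data.

\subsection{Averaged $p$-Values for the Training Data}\label{sec:array}

Set $n_0=\min_{1\le j\le k}n_j$. Consider an array with rows $0,\ldots,k$, where row $j$ has $n_j$ cells. Give each cell $u$ in row $j$ the weight $w(u)=1/(Kn_j)$, so that $w$ is a probability distribution. Let $O(u)$ be the set of cells outside the row of $u$. A \emph{subsample} $I$ consists of one cell from each row. A \emph{design} $\nu$ is a probability distribution on subsamples, chosen independently of the data.

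Draw a cell $v\sim w$, independently of the data and the design, and let $J$ be its row. Put the candidate $z$ in $v$ and leave the rest of row $J$ empty. Put $\mathcal D_j$ in row $j$ for $j\notin\{0,J\}$. If $J\neq0$, put the first $n_0$ observations of $\mathcal D_J$ in row $0$. At most one group is shortened, and none is when the sizes are equal.

For $u\in I$, let $\pi_u(I)$ be the conformal $p$-value of the entry in $u$ when the model is fitted to $I$. For a set of cells $A$, define
$$a(u\mid A)=\E_{I\sim\nu}\big[\pi_u(I)\ \big|\ \{u\}\cup A\subseteq I\big],\qquad s(u)=a(u\mid\emptyset).$$
We set $a(u\mid A)=0$ if the conditioning event has probability zero, and we omit the braces around $A$. An average of this kind can be computed whenever $v\in\{u\}\cup A$. In particular, $s(v)$ is the averaged $p$-value of the candidate, and $a(u\mid v)$ is that of the training observation in $u$.

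The \emph{complete design} is uniform on all subsamples. With equal group sizes it gives $s(v)=\bar\pi(z)$ for $B=\infty$, and the sets below are then deterministic functions of the data. A cheaper design is the empirical distribution of $\Lambda$ random subsamples, of which only the $\mathrm{Binomial}(\Lambda,1/n_J)$ passing through $v$ need to be fitted. If all sizes equal $n$, we may instead take $B$ random subsamples and include all $n$ simultaneous cyclic shifts of their within-row indices. Exactly $B$ independent uniform subsamples then pass through $v$, so we need the same fits as $C^{\rep}$.

\subsection{Method 1: Recalibrated Subsampling}

Define
$$F_v(t)=\frac1K+\sum_{u\in O(v)}w(u)\ind\{a(u\mid v)\leq t\},\qquad S(v)=\max_{u\in O(v)}a(v\mid u).$$
The natural rank of the candidate is $F_v(s(v))$. However, every training average is computed with the candidate held in the subsample. To compensate, we let the candidate hold fixed whichever training observation is most favorable to it. This gives
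$$p_1(v)=F_v(S(v)),\qquad C_1(x;\alpha)=\{y:p_1(v)>\alpha\text{ when }z=(x,y)\}.$$

\begin{thm}\label{thm:one}
For every $\Pi$, algorithm and design, and all $k,n_1,\ldots,n_k\geq1$,
$$\prob(Y\in C_1(X;\alpha))\geq1-\alpha.$$
The set can exclude a value of $y$ only if $k\geq1/\alpha-1$.
\end{thm}

When every $n_j=1$, $p_1$ is the ordinary full conformal $p$-value.

\subsection{Method 2: Recalibration with a Stability Check}

A single influential observation can make $S(v)$ much larger than $s(v)$. Our second method detects this and then switches to a rank that does not use $S(v)$. Call a design \emph{4-uniform} if the choices in any four rows are independent and uniform. The complete design is 4-uniform. By Carath\'eodory's theorem, so is some design supported on at most $N^4+1$ subsamples, where $N$ is the number of cells.

Let $\eps=3K^{-1/3}$. We measure instability by
$$\eta(v)=\max\big\{a(u\mid v,u')-a(u\mid v):\ u\in O(v)\cup\{v\},\ u'\in O(v)\cap O(u)\big\}.$$
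Let $\kappa(x)=1+(1+x)^{-3/2}$ for $x\geq0$ and $\kappa(x)=0$ for $x<0$. The function
$$G_v(t)=\frac2K+\sum_{u\in O(v)}w(u)\,\kappa\Big(\frac{t-a(u\mid v)}{\eps}\Big)$$
is an upper bound on $F_v(t)$ that gives extra weight to averages just below $t$. Define
$$p_2(v)=\begin{cases}p_1(v)&\text{if }\eta(v)\leq\eps/2,\\[2pt] \eps+\inf_{t\geq s(v)+\eps}G_v(t)&\text{otherwise,}\end{cases}$$
and let $C_2(x;\alpha)=\{y:p_2(v)>\alpha\text{ when }z=(x,y)\}$.

\begin{thm}\label{thm:two}
Suppose the design is 4-uniform and $\eps\leq\alpha$. For every $\Pi$, every algorithm and all group sizes,
$$\prob(Y\in C_2(X;\alpha))\geq1-\alpha.$$
Moreover, $p_2(v)\leq2s(v)+14K^{-1/6}$ for every dataset and candidate.
\end{thm}

The last inequality says that, up to a vanishing term, recalibration is never worse than doubling the average. No part of $\alpha$ is spent when the stability check passes. The reason is that any instability is visible from almost every possible position of the candidate. In an unstable array nearly all positions therefore pay the penalty $\eps$, and this covers the few that miss the instability.

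\section{EFFICIENCY OF THE RECALIBRATED SETS}\label{sec:eff}

\subsection{Arbitrary Algorithms}

Consider an oracle that fills the empty cells with further draws from $P_{k+1}$. It can compute $s(u)$ for every cell, and hence
$$M(t)=w\{u:s(u)\leq t\}.$$
Its set $C^{\orc}(x;\alpha)$ contains $y$ when $M(s(v))>\alpha$. This is full conformal prediction with hierarchical weights, using the averaged $p$-value as the score.

As usual in conformal prediction, an upper bound on coverage must account for ties. With the true pair $Z$ in cell $v$, let
$$\omega=\sup_t\,w\{u:t\leq s(u)\leq t+\eps\}.$$
If the averages are spread evenly over $[0,1]$, then $\omega$ is of order $k^{-1/3}$.

\begin{thm}\label{thm:oracle}
Under the conditions of Theorem~\ref{thm:two},
$$1-\alpha\leq\prob(Y\in C_2(X;\alpha))\leq1-\alpha+75\,\E\omega$$
and
$$\prob\big(Y\in C_2(X;\alpha)\,\triangle\,C^{\orc}(X;\alpha)\big)\leq150\,\E\omega,$$
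where $\triangle$ denotes symmetric difference.
\end{thm}

No method that lacks the oracle's extra observations can match it at a faster rate.

\begin{thm}\label{thm:lower}
Fix $\alpha\in(0,1)$, let every $n_j=2$, and use the complete design. There are constants $c_1,c_2>0$ with the following property. For each large $k$, there are a $\Pi$ and an algorithm with $\E\omega\leq c_2k^{-1/3}$ such that every prediction set $C$ built from $\mathcal D_1,\ldots,\mathcal D_k$ satisfies
$$\prob\big(Y\in C(X)\,\triangle\,C^{\orc}(X;\alpha)\big)\geq c_1k^{-1/3}.$$
The set $C$ may be randomized and may depend on $\Pi$.
\end{thm}

\subsection{Least Squares}

We now compare the new sets with the original one in a regular problem. The linear model need not be correct.

\begin{thm}\label{thm:ls}
Fix $\Pi$. Under $\marg$, suppose that $(X,Y)\in\real^d\times\real$ has finite moments of all orders and that $\E XX^\top$ is invertible. Suppose also that $Y$ given $X=x$ has a density that is bounded and Lipschitz in $y$, uniformly in $x$. Let $\sum_jn_j$ grow at most polynomially in $k$. Fit $\widehat\mu(x)=\widehat\theta^\top x$ by least squares, and use the complete design and $B=\infty$. Fix $\alpha\in(0,1)$, $\gamma\in(0,3/4)$ and a bounded set of candidates. With probability tending to one as $k\to\infty$, on that set,
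$$C^{\rep}(x;\alpha+k^{-\gamma})\subseteq C_1(x;\alpha)=C_2(x;\alpha)\subseteq C^{\rep}(x;\alpha-k^{-\gamma}).$$
\end{thm}

The assumptions hold for the Gaussian random slope model simulated by \citet{dunn}. The error $k^{-\gamma}$ includes the effect of the random cell $v$. For $\gamma>1/2$ it is negligible on the scale $k^{-1/2}$ at which the $p$-value from a single subsample typically fluctuates.

\section{CONCLUSION}\label{sec:conc}

Repeated subsampling loses a factor of two because it compares the averaged $p$-value with a fixed threshold. The fitted models already contain enough information to choose a valid threshold from the data. Doing so gives coverage $1-\alpha$ while retaining refitting, arbitrary algorithms and arbitrary group sizes.

Method~1 is the practical choice. It has no tuning parameter, although the number of subsamples should be large relative to the group sizes for $S(v)$ to be close to $s(v)$. Method~2 requires $K\geq27/\alpha^3$, and we have not optimized its constants. Theorem~\ref{thm:lower} concerns agreement with the oracle and is not a lower bound on coverage error. Whether the term $K^{-1/6}$ in Theorem~\ref{thm:two} can be reduced is left open.

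{\small
\begin{thebibliography}{99}
\bibitem[Barber et~al.(2021)]{barber} Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2021). Predictive inference with the jackknife+. \emph{Annals of Statistics}, 49:486--507.
\bibitem[Boucheron et~al.(2005)]{bbl} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375.
\bibitem[Dobriban and Yu(2025)]{dobriban} Dobriban, E. and Yu, M. (2025). SymmPI: predictive inference for data with group symmetries. arXiv:2312.16160.
\bibitem[Duchi et~al.(2025)]{duchi} Duchi, J.~C., Gupta, S., Jiang, K., and Sur, P. (2025). Predictive inference in multi-environment scenarios. arXiv:2403.16336.
\bibitem[Dunn et~al.(2023)]{dunn} Dunn, R., Wasserman, L., and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. \emph{Journal of the American Statistical Association}, 118. arXiv:1809.07441.
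\bibitem[Dwork and Lei(2009)]{dwork} Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{Proceedings of STOC}, 371--380.
\bibitem[Gasparin(2026)]{gasparin} Gasparin, M. (2026). Jackknife+: new insights, extensions and merging. arXiv:2612.13491.
\bibitem[Gasparin et~al.(2025)]{gwr} Gasparin, M., Wang, R., and Ramdas, A. (2025). Combining exchangeable $p$-values. \emph{Proceedings of the National Academy of Sciences}, 122:e2410849122.
\bibitem[Guo and Shah(2023)]{guo} Guo, F.~R. and Shah, R.~D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. arXiv:2301.02739.
\bibitem[Kim et~al.(2020)]{kim} Kim, B., Xu, C., and Barber, R.~F. (2020). Predictive inference is free with the jackknife+-after-bootstrap. \emph{Advances in Neural Information Processing Systems}, 33:4138--4149.
\bibitem[Lee et~al.(2023)]{lee} Lee, Y., Barber, R.~F., and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
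\bibitem[Mallick et~al.(2026)]{mallick} Mallick, S., Tchetgen Tchetgen, E., Dobriban, E., and Lee, Y. (2026). Generalized hierarchical conformal prediction. arXiv:2608.15500.
\bibitem[R\"uschendorf(1982)]{rusch} R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability}, 14:623--632.
\bibitem[Soloff et~al.(2023)]{soloff} Soloff, J.~A., Barber, R.~F., and Willett, R. (2023). Bagging provides assumption-free stability. arXiv:2301.12600.
\bibitem[Vovk et~al.(2005)]{vovk} Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem[Vovk and Wang(2020)]{vovkwang} Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika}, 107:791--808.
\bibitem[Wang(2024)]{wang} Wang, R. (2024). Testing with $p^*$-values: between $p$-values, mid $p$-values, and $e$-values. \emph{Bernoulli}, 30:1313--1346.
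\end{thebibliography}}

\appendix
\section{MATHEMATICAL DETAILS}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\Pi$ be a point mass, so that all observations are iid. Let $X$ be uniform on $[-1,1]$. Independently, let $Y$ equal $1$, $-1$ and $0$ with probabilities $q/2$, $q/2$ and $1-q$.

Fix $z=(x,y)$ with $|x|\le1$ and $|y|=1$, and add it to one subsample. Then $\widehat\theta=\sum X_iY_i/\sum X_i^2\to0$ in probability. By the central limit theorem, each sign of $\widehat\theta$ has limiting probability $1/2$. When $|\widehat\theta|<1/2$, points with $Y_i=0$ have residual below $1/2$, and the other points have residual $1-\widehat\theta X_iY_i>1/2$. Given $|Y|=1$, the product $XY$ is uniform on $[-1,1]$. Hence the $p$-value of $z$ is
$$\frac q2\big\{1+xy\,\mathrm{sign}(\widehat\theta)\big\}+o_P(1),$$
and $\E\bar\pi(z)\to q/2$.

This $p$-value is a $[0,1]$-valued function of $k$ independent observations, so its variance is at most $1/4$. Write it as a sum of orthogonal Hoeffding components $f_A$, $A\subseteq\{1,\ldots,k\}$. Averaging over all choices of observations preserves orthogonality and divides the variance of $f_A$ by $\prod_{j\in A}n_j$. Using $B$ random choices adds variance at most $1/(4B)$. Thus
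$$\mathrm{Var}\,\bar\pi(z)\leq\frac1{4\min_jn_j}+\frac1{4B}\to0,$$
and $\bar\pi(z)\to q/2<\alpha$ in probability. The new observation has $|Y|=1$ with probability $q$, so dominated convergence completes the proof.
\end{proof}

The coverage proofs use the \emph{completed array}. It has the true pair $Z$ in cell $v$ and further iid draws from $P_{k+1}$ in the rest of that row. In this array the formulas for $p_1$ and $p_2$ can be evaluated at every cell. Their values at $v$ are the ones computed by the methods, because they involve only subsamples through $v$.

\begin{lem}\label{lem:sym}
Given the design and the completed array, the cell $v$ has distribution $w$.
\end{lem}

\begin{proof}
Condition on $v$ and the design. The rows come from $k+1$ different groups, so they are independent, and row $j$ consists of $n_j$ iid draws from a distribution drawn from $\Pi$. This law does not depend on $v$ or the design. The array, the design and $v$ are therefore independent.
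\end{proof}

It suffices from now on to fix a design and a completed array, let $v$ range over all cells, and study the weight of $\mathcal R_i=\{v:p_i(v)\leq\alpha\}$. By Lemma~\ref{lem:sym}, the miscoverage of $C_i$ is $\E\,w(\mathcal R_i)$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $\mathcal R_1$ is nonempty, let $v$ maximize $S$ over it. Every $u\in\mathcal R_1\cap O(v)$ satisfies $a(u\mid v)\leq S(u)\leq S(v)$. The row of $v$ has weight $1/K$. Hence
\begin{equation}\label{eq:R1}
w(\mathcal R_1)\leq F_v(S(v))\leq\alpha.
\end{equation}
The last assertion of the theorem follows from $p_1\geq1/K$.
\end{proof}

The next two lemmas concern a 4-uniform design with $\eps\leq1$. The first shows that fixing one more cell has little effect on average, whatever the algorithm.

\begin{lem}\label{lem:bessel}
Let $u$ be a cell, and let $A$ be empty or consist of one cell of $O(u)$. Then
$$\sum_vw(v)\big\{a(u\mid A\cup\{v\})-a(u\mid A)\big\}^2\leq\frac1{4K},$$
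where $v$ ranges over the rows that do not meet $\{u\}\cup A$.
\end{lem}

\begin{proof}
Condition the design on $\{u\}\cup A\subseteq I$. The choices $I_j$ in the remaining rows are uniform and pairwise independent. The variables $f_j=\E[\pi_u\mid I_j]-\E\pi_u$ are thus orthogonal, and $\E[(\pi_u-\E\pi_u)f_j]=\E f_j^2$. Bessel's inequality gives $\sum_j\E f_j^2\leq\mathrm{Var}(\pi_u)\leq1/4$. The sum in the statement equals $K^{-1}\sum_j\E f_j^2$.
\end{proof}

\begin{lem}\label{lem:cdf}
Fix $t_0\in\real$.
\begin{enumerate}
\item[(a)] Outside a set of cells $v$ of weight at most $\eps/3$, $\ \inf_{t\geq t_0+\eps}G_v(t)\geq M(t_0)$.
\item[(b)] Outside a set of cells $v$ of weight at most $\eps/18$, $\ G_v(t_0)\leq M(t_0)+70\omega+2/K$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Delta_{uv}=\{a(u\mid v)-s(u)\}/\eps$ for cells in different rows and $\Delta_{uv}=0$ otherwise. Since $K\eps^3=27$, Lemma~\ref{lem:bessel} gives
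\begin{equation}\label{eq:delta}
\sum_vw(v)\Delta_{uv}^2\leq\eps/108\qquad\text{for every }u.
\end{equation}
Since $0\leq\kappa\leq2$, we also have
\begin{equation}\label{eq:G}
0\leq G_v(t)-\sum_uw(u)\,\kappa\Big(\frac{t-s(u)}\eps-\Delta_{uv}\Big)\leq\frac2K,
\end{equation}
where the sum is over all cells.

(a) Let $\mathcal L=\{u:s(u)\leq t_0\}$, which we may assume is nonempty. Fix an integer $m\geq0$, and put $x_u=(t_0-s(u))/\eps+2^m\geq2^m$ for $u\in\mathcal L$. Suppose $2^m\eps\leq t-t_0\leq2^{m+1}\eps$, so that $(t-s(u))/\eps\in[x_u,2x_u]$. If $|\Delta_{uv}|\leq x_u$, the argument of $\kappa$ in (\ref{eq:G}) lies in $[0,3x_u]$, and its value is at least $1+(4x_u)^{-3/2}$. Otherwise its value is at least $0$. In both cases it is at least
$$1+\tfrac18x_u^{-3/2}-\tfrac98\Delta_{uv}^2x_u^{-2}.$$
Therefore $G_v(t)\geq w(\mathcal L)=M(t_0)$ throughout this range of $t$, unless
$$9\sum_{u\in\mathcal L}w(u)\Delta_{uv}^2x_u^{-2}>\sum_{u\in\mathcal L}w(u)x_u^{-3/2}.$$
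We have $x_u^{-2}\leq2^{-m/2}x_u^{-3/2}$. By (\ref{eq:delta}) and Markov's inequality, the exceptional cells have weight at most $2^{-m/2}\eps/12$. The sum over $m\geq0$ is less than $\eps/3$.

(b) For all real $x$ and $\Delta$,
\begin{equation}\label{eq:kappa}
\kappa(x-\Delta)\leq\ind\{x\geq0\}+10(1+\Delta^2)(1+|x|)^{-3/2}.
\end{equation}
If $|\Delta|<|x|/2$, this holds because $x-\Delta$ has the sign of $x$ and at least half its magnitude. Otherwise $(1+|x|)^{3/2}\leq(1+2|\Delta|)^2\leq5(1+\Delta^2)$, so the right side is at least $2$.

Now put $x_u=(t_0-s(u))/\eps$. Grouping the values $s(u)$ into intervals of length $\eps$ gives
$$\sum_uw(u)(1+|x_u|)^{-3/2}\leq2\omega\sum_{m\geq1}m^{-3/2}\leq6\omega.$$
By (\ref{eq:delta}) and Markov's inequality, $\sum_uw(u)\Delta_{uv}^2(1+|x_u|)^{-3/2}\leq\omega$ outside a set of weight $6\eps/108=\eps/18$. Combine these two bounds with (\ref{eq:G}) and (\ref{eq:kappa}).
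\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Steps 1 and 2 show that $w(\mathcal R_2)\leq\alpha$ in every completed array. Step 3 proves the bound on $p_2$.

\textit{Step 1.} Suppose $a(u\mid u')\leq s(u)+\eps$ for all cells $u,u'$ in different rows. Then $S(v)\leq s(v)+\eps$ for every $v$. For $t\geq s(v)+\eps$, it follows that $G_v(t)\geq F_v(t)\geq p_1(v)$. Thus $p_2\geq p_1$ at every cell, and (\ref{eq:R1}) applies.

\textit{Step 2.} Otherwise, fix $u,u'$ with $a(u\mid u')-s(u)>\eps$. If $v$ lies outside their two rows and $\eta(v)\leq\eps/2$, then
$$\big|\{a(u\mid u',v)-a(u\mid u')\}-\{a(u\mid v)-s(u)\}\big|>\eps/2.$$
By Lemma~\ref{lem:bessel} and the triangle inequality in $L^2(w)$, the weighted sum of squares of the left side is at most $1/K$. Hence
$$w\{v:\eta(v)\leq\eps/2\}\leq\frac4{K\eps^2}+\frac2K\leq\frac{2\eps}9.$$
Let $t_0$ be the smallest number with $M(t_0)>\alpha-\eps$. It exists because $0\leq\alpha-\eps<1$. The cells with $s(v)<t_0$ have weight at most $\alpha-\eps$. A cell with $s(v)\geq t_0$ and $\eta(v)>\eps/2$ has $p_2(v)\geq\eps+M(t_0)>\alpha$, unless it is exceptional in Lemma~\ref{lem:cdf}(a). Therefore
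$$w(\mathcal R_2)\leq(\alpha-\eps)+\frac{2\eps}9+\frac\eps3\leq\alpha.$$

\textit{Step 3.} Let $t\geq s(v)>0$. In every subsample $I$,
$$\frac1K\sum_{u\in I}(2t-\pi_u(I))_+=\int_0^{2t}\frac1K\sum_{u\in I}\ind\{\pi_u(I)\leq x\}\,dx\leq2t^2.$$
Take expectations given $v\in I$. By Jensen's inequality, the expectation of the left side is at least
$$\frac1K(2t-s(v))_++\sum_{u\in O(v)}w(u)(2t-a(u\mid v))_+\geq tF_v(t).$$
So $F_v(t)\leq2t$ for $t\geq s(v)$.

If $\eta(v)\leq\eps/2$, taking $u=v$ in the definition of $\eta$ gives $S(v)\leq s(v)+\eps/2$. Hence $p_2(v)\leq2s(v)+\eps$. For the other case, the nonnegative function $G_v-F_v-1/K$ has integral at most $2\eps$. It is thus at most $2\sqrt\eps$ at some $t\in[s(v)+\eps,s(v)+\eps+\sqrt\eps]$. At this $t$,
$$p_2(v)\leq\eps+2t+\frac1K+2\sqrt\eps\leq2s(v)+8\sqrt\eps\leq2s(v)+14K^{-1/6}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
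Let $\mathcal R^{\orc}=\{v:M(s(v))\leq\alpha\}$. Both $\mathcal R^{\orc}$ and $\mathcal R_2$ have weight at most $\alpha$. By Lemma~\ref{lem:sym}, both claims follow once we show that
\begin{equation}\label{eq:common}
w(\mathcal R_2\cap\mathcal R^{\orc})\geq\alpha-75\omega.
\end{equation}
Set $\beta=\alpha-\eps-2/K-71\omega$ and $\mathcal L=\{v:M(s(v))\leq\beta\}\subseteq\mathcal R^{\orc}$. The jumps of $M$ are at most $\omega$, so $w(\mathcal L)\geq\beta-\omega$.

If $\mathcal L$ is nonempty, put $t_0=\eps+\max_{v\in\mathcal L}s(v)$. Then $M(t_0)\leq\beta+\omega$. By Lemma~\ref{lem:cdf}(b), $G_v(t_0)\leq\alpha-\eps$ outside a set of weight $\eps/18$. Take $v\in\mathcal L$ outside this set. If $\eta(v)>\eps/2$, then $p_2(v)\leq\eps+G_v(t_0)\leq\alpha$. If $\eta(v)\leq\eps/2$, then $S(v)\leq t_0$ and $p_2(v)\leq F_v(t_0)\leq\alpha$.

Whether or not $\mathcal L$ is empty, the left side of (\ref{eq:common}) is therefore at least $\beta-\omega-\eps/18$. Since $[0,1]$ is covered by $\lceil1/\eps\rceil$ intervals of length $\eps$, we have $\eps\leq2\omega$. Also $2/K\leq2\eps/27$. These bounds give (\ref{eq:common}).
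\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a class of groups, of probability of order $k^{-1/3}$, for which the oracle's decision depends on the unobserved member.

\textit{Step 1: construction.} Put
$$c=\tfrac12\min(\alpha,1-\alpha),\qquad L=8\lceil K^{1/3}\rceil,\qquad h=c/L,\qquad\delta=8/L.$$
For $-L<i\leq L$, call $[\alpha+(i-1)h,\alpha+ih)$ slot $i$. Let $\sigma:[0,1]\to[0,1]$ exchange slots $i$ and $i+L$ by translation whenever $-L<i<0$ and $i\equiv2\pmod8$. Let it fix all other points. It preserves the uniform distribution.

Each group has independent parameters $U\sim\mathrm{Unif}[0,1]$ and $\phi$, a uniform angle. An observation from the group has $Y=0$ and $X=(U,\psi,\xi)$, where $\xi\sim\mathrm{Unif}[0,1)$ is independent of everything else. If $U$ is in slot $0$, the angle $\psi$ is $\phi\pm\delta$ with an independent fair sign. Otherwise $\psi=0$. On a sample of $K$ points, the algorithm computes
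$$b=\ind\Big\{\Big(\sum\xi\Big)\bmod1<\tfrac12\Big(1+\cos\sum\psi\Big)\Big\}.$$
It returns $\widehat\mu(X)=1-U$ if $b=0$ and $\widehat\mu(X)=1-\sigma(U)$ if $b=1$.

\textit{Step 2: the oracle's scores.} The mean of $(1+\cos\sum\psi)/2$ over all subsamples of the completed array is
$$\lambda=\tfrac12(1+\rho\cos\Phi),\qquad\rho=(\cos\delta)^{N'}.$$
Here $\Phi$ is the sum over groups of the midpoint of their two angles, and $N'\sim\mathrm{Binomial}(K,h/2)$ counts the groups whose two angles differ. Thus $\rho\to e^{-c/32}>0.99$ in probability.

Given all the $U$'s and angles, the bits $b$ of distinct subsamples are pairwise independent, because their sums $\sum\xi\bmod1$ are pairwise independent and uniform. For a cell $u$ whose group is outside slot $0$, the mean of $b$ over the $2^k$ subsamples through $u$ therefore has conditional expectation $\lambda$ and variance at most $2^{-k}$. Inside slot $0$ we have $\sigma(U)=U$.

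Write $U_u$ for the parameter of the group containing $u$. The $p$-value of $u$ is the empirical CDF of the $K$ values of $U$ at $U_u$, or that of the $K$ values of $\sigma(U)$ at $\sigma(U_u)$, according to $b$. Put $r_\lambda(U)=(1-\lambda)U+\lambda\sigma(U)$. The Dvoretzky--Kiefer--Wolfowitz inequality and the preceding variance bound give
$$\E\max_u|s(u)-r_\lambda(U_u)|=O(K^{-1/2}).$$
For fixed $\lambda$, let $M_\lambda$ be the CDF of $r_\lambda(U)$. The map $r_\lambda$ is a translation on each of three sets that do not depend on $\lambda$. So $M_\lambda$ is 3-Lipschitz. Applying the same inequality on each of the three sets gives
$$\E\sup_t|M(t)-M_\lambda(t)|=O(K^{-1/2}).$$
In particular $\E\omega\leq3\eps+O(K^{-1/2})$, as required.

\textit{Step 3: the oracle's decision.} Condition from now on on the event, of probability $h$, that the parameter $U_0$ of the new group is in slot $0$. This affects one group, so the estimates in Step 2 remain valid.

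Put $\ell=L\lambda$. The map $r_\lambda$ moves each exchanged slot by $\ell h$. The descending slots cross slot $0$ when $\ell\in(1,3)$ modulo $8$, and the ascending slots cross it when $\ell\in(5,7)$ modulo $8$. Hence
$$M_\lambda(U_0)=\begin{cases}U_0&\text{if }\ell\in[-1,1]\pmod8,\\U_0+h&\text{if }\ell\in[3,5]\pmod8.\end{cases}$$
Now $U_0$ is uniform on $[\alpha-h,\alpha)$ and $K^{-1/2}=o(h)$. Outside an event of conditional probability $o(1)$, the oracle therefore excludes $Y$ in the first case and includes it in the second.

\textit{Step 4: the decision cannot be predicted.} The unobserved angle in the new group differs from the observed one by $+2\delta$ or $-2\delta$, each with probability $1/4$. Because $\phi$ is uniform, this difference is independent of everything observed. In these two cases $\ell$ equals
$$\ell_\pm=\tfrac L2\{1+\rho_0\cos(\Phi_0\pm\delta)\}.$$
Here $\Phi_0$ is the observed angle plus the sum of the training midpoints, and $\rho_0$ is the value of $\rho$ when the new group's angles differ. Both are observed, and $\Phi_0$ is uniform and independent of $\rho_0$.

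Suppose $\rho_0>0.99$ and $\Phi_0$ lies in the arc of $(0,\pi/2)$ on which $0.48\leq\sin\Phi_0\leq0.52$. For large $k$,
$$\ell_--\ell_+=L\rho_0\sin\delta\,\sin\Phi_0\in[3.5,4.5],\qquad -\frac{\partial\ell_+}{\partial\Phi_0}\in[L/5,L/3].$$
The derivative bound shows that $\ell_+\in[-1/2,1/2]$ modulo $8$ on at least a fixed positive fraction of the arc. There, $\ell_-\in[3,5]$ modulo $8$. Call this observed event $E$. Its conditional probability is bounded away from zero.

Apart from the negligible event in Step 3, $C$ disagrees with the oracle on $E$ if it includes $Y=0$ and the difference is $+2\delta$. It also disagrees if it excludes $0$ and the difference is $-2\delta$. The conditional probability of disagreement is thus at least $\prob(E\mid U_0\in\text{slot }0)/4-o(1)$. Multiplying by $h$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We show that all relevant averages are close to ranks under a single regression fit. Choose $\tau\in(0,1/12)$ with $3/4-2\tau>\gamma$. Let $\theta_*=(\E XX^\top)^{-1}\E XY$, and put
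$$r=k^{-3/4+2\tau},\quad\rho=k^{-1/2+2\tau},\quad\mathcal B=\{z:|z|\leq k^\tau\},\quad\Theta=\{\theta:|\theta-\theta_*|\leq k^{-1/2+\tau}\}.$$
Write $e_\theta(z)=|y-\theta^\top x|$, $A(z,\theta)=\{z':e_\theta(z')\geq e_\theta(z)\}$ and $H(z,\theta)=\marg A(z,\theta)$. All bounds below are uniform over $z\in\mathcal B$ and $\theta,\theta'\in\Theta$, and $k$ is large.

\textit{Step 1: smoothness.} A point $z'\in A(z,\theta)\triangle A(z,\theta')$ satisfies $|e_\theta(z')-e_\theta(z)|\leq|\theta-\theta'|(|x|+|x'|)$. Since the conditional density is bounded, this symmetric difference has probability $O(\rho)$.

Let $\Psi(\cdot\mid x)$ be the conditional CDF of $Y$. Then $H(z,\theta)=\Gamma(\theta,e_\theta(z))$, where
$$\Gamma(\theta,t)=\E\big[1-\Psi(\theta^\top X+t\mid X)+\Psi(\theta^\top X-t\mid X)\big]$$
has a bounded Lipschitz gradient and $\Gamma(\theta,0)=1$. So $H(z,\cdot)$ is $O(k^\tau)$-Lipschitz. Call $z$ \emph{outer} if $e_{\theta_*}(z)>\rho$ and \emph{inner} otherwise. For outer $z$, $e_\theta(z)$ is affine on $\Theta$. Taylor's theorem then shows that $H(z,\cdot)$ is within $O(\rho^2)=O(r)$ of an affine function on $\Theta$. For inner $z$, $H(z,\theta)=1-O(\rho)$.

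\textit{Step 2: typical subsamples.} Let $T$ contain one uniformly chosen observation from each of $\mathcal D_1,\ldots,\mathcal D_k$. Marginally it is an iid sample from $\marg$. Let $Q_T$ be its empirical distribution and $\theta_T$ its least squares fit. Call $T$ \emph{good} if
\begin{enumerate}
\item[(i)] the sample means of $XX^\top$ and $XY$ are within $k^{-1/2+\tau/2}$ of their expectations;
\item[(ii)] $|(Q_T-\marg)A(z,\theta)|\leq\rho$ for all $z\in\mathcal B$ and $\theta\in\Theta$;
\item[(iii)] $|(Q_T-\marg)A(z,\theta)-(Q_T-\marg)A(z,\theta')|\leq r$ for all $z\in\mathcal B$ and $\theta,\theta'\in\Theta$;
\item[(iv)] $Q_T\{e_\theta=t\}\leq r$ for all $\theta$ and $t$.
\end{enumerate}
The $p$th centered moment of each sample mean is $O(k^{-p/2})$ for all $p\geq2$, so (i) fails with probability $O(1/k)$. For the rest we use the relative Vapnik--Chervonenkis inequality \citep[Section~5.1]{bbl}. It states that, for a class of fixed finite VC dimension, with probability at least $1-1/k$ every set $D$ in the class satisfies
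$$|(Q_T-\marg)D|=O\Big(\sqrt{\marg(D)\log k/k}+\log k/k\Big).$$
Apply it to the sets $A(z,\theta)$, their pairwise differences, and the null sets $\{e_\theta=t\}$. All are Boolean combinations of boundedly many half-spaces. Since $\sqrt{\rho\log k/k}=o(r)$, Step 1 shows that (ii)--(iv) also fail with probability $O(1/k)$.

By Markov's inequality, with probability tending to one the data are such that at most a fraction $r$ of the choices of $T$ are not good. By the moment and growth assumptions, we may also suppose that all observations lie in $\mathcal B$. Fix such data, any cell $v$, and a candidate $z\in\mathcal B$.

\textit{Step 3: a common fit.} Let $\bar Q$ be the mean of $Q_T$ over all $T$, and let $\bar\theta$ be the mean of $\theta_T$ over good $T$. By (i), $\bar\theta\in\Theta$. Define $g(z')=\bar QA(z',\bar\theta)$.

Let $Z_u$ be the entry in cell $u$. Each average $a(u\mid\cdot)$ used by the methods is the expected $p$-value of $Z_u$ in a sample $T'$, obtained from a uniform $T$ by adding $z$ and replacing at most three observations. The replacements account for at most two fixed training cells and the shortened group. For good $T$, (i) gives $\theta_T,\theta_{T'}\in\Theta$ and $|\theta_{T'}-\theta_T|=O(k^{-1+2\tau})$. By (iii) and Step 1, the $p$-value equals
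$$Q_TA(Z_u,\theta_{T'})+O(1/k)=Q_TA(Z_u,\bar\theta)+H(Z_u,\theta_T)-H(Z_u,\bar\theta)+O(r).$$
If $Z_u$ is outer, the difference of the $H$ terms has mean $O(r)$ over good $T$, because $H(Z_u,\cdot)$ is affine up to $O(r)$. The remaining $T$ contribute $O(r)$. Hence
\begin{equation}\label{eq:g}
a(u\mid\cdot)=g(Z_u)+O(r)\qquad\text{for outer }Z_u.
\end{equation}
For inner $Z_u$, (ii) shows that $a(u\mid\cdot)$ and $g(Z_u)$ both equal $1-O(\rho)$. The same two statements hold for $\bar\pi(z)$ and $g(z)$. It follows that $\eta(v)=O(\rho)=o(\eps)$, so $p_2(v)=p_1(v)$.

\textit{Step 4: calibration.} The value $g(z')$ is the upper-tail rank of $e_{\bar\theta}(z')$ under $\bar Q$. By (iv), the atoms of $e_{\bar\theta}$ under $\bar Q$ have mass $O(r)$. Therefore $\bar Q\{g\leq t\}=t+O(r)$ on $[0,1]$. The weights in $F_v$ differ from those of $\bar Q$ by $O(1/k)$ in total. Fix $\alpha<\alpha'<\alpha''<1$. Inner points do not contribute at levels bounded away from $1$, so (\ref{eq:g}) gives
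$$F_v(t)=t+O(r)\qquad\text{for }0\leq t\leq\alpha''.$$
If $g(z)\leq\alpha'$, then $z$ is outer and $S(v)=g(z)+O(r)$. Hence $p_1(v)=\bar\pi(z)+O(r)$, and $r=o(k^{-\gamma})$ gives the required inclusions at $z$. If $g(z)>\alpha'$, then $\bar\pi(z)$, $S(v)$ and $p_1(v)$ are all at least $\alpha'-o(1)$, so the candidate belongs to all of the sets in the statement.
\end{proof}

\end{document}
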